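# Sharp Bounds for Approximating 3D Rotational Invariance and Equivariance with Small Tensor Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor network generators approximate every continuous rotationally invariant or equivariant function, but an implementation can keep only networks of limited size. We determine the resulting error up to absolute constants. Let $L$ be the largest rank or type of an input, and keep the networks with at most $D$ input nodes, where $2\le D\le L/4$. The worst-case error for 1-Lipschitz functions on the unit ball has order

$$\min\Big\{1,\ \frac{\log L}{D\,\log(2+D/\log L)}\Big\}.$$

This holds for every tuple of Cartesian and spherical inputs, however long, and for all outputs of rank or type at most $L$. Accuracy $\varepsilon$ therefore requires networks with $\Theta\big(\log L/(\varepsilon\log(1/\varepsilon))\big)$ nodes, down to $\varepsilon$ of order $1/L$. The lower bound places a lattice packing inside a single spherical tensor. The upper bound uses Macaulay's theorem on the growth of Hilbert functions.

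## 1 Introduction

Models of molecules and materials take geometric tensors as inputs, and their predictions must transform correctly under rotation. A common design computes a bank of invariant and equivariant polynomials and combines them with an unconstrained neural network. Zhang, Wang, Zhang, Dong and He [1] give a general form of this design. Their *tensor network generators* are connected networks made of input tensors and at most one Levi-Civita tensor, and they prove that these generators are universal.

For inputs of higher rank there are infinitely many such networks. The authors of [1] observe that a finite generating subset is hard to identify, and suggest keeping the networks up to some degree (Section 3.2 of [1]). They leave the balance between expressivity and efficiency to future work. We ask how much accuracy this truncation loses.

Existing theory does not settle the question. Degree bounds for generating and separating invariants [2, 3] say when the error becomes zero, but not how large it is before that. The standard pair of signals with many equal invariants uses two adjacent frequencies [4]. Its two orbits are only $O(1/D)$ apart. In the other direction, Jackson's theorem on a ball [6] has a factor equal to the input dimension, so it gives nothing for $D\le L$. Barvinok's moment inequality [5] avoids this factor, and implies an error of $O(\sqrt{\log L/D})$ for invariant functions.

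We show that the true order of the error is

$$\rho(D,L)=\min\Big\{1,\ \frac1{t\log(2+t)}\Big\},\qquad t=\frac D{\log L}. \tag{1}$$

Our contributions are the following.

1. We construct two spherical tensors of type $L$ that agree on all generators with at most $D$ nodes and whose orbits are $\Omega(\rho)$ apart. For $D=o(\log L)$, these generators are asymptotically no better in the worst case than the norm alone.
2. We prove the same lower bound for every output type $1\le l\le L$. It holds even if only the networks with open legs are truncated and their coefficients are arbitrary.
3. We prove a matching upper bound, independent of the number of inputs and of the output space. For any fixed small accuracy, $\Theta(\log L)$ nodes are thus necessary and sufficient.
4. We derive a lower bound for tensor product networks, and a sharp approximate version of Noether's degree bound for separating the orbits of finite groups.

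## 2 Preliminaries

Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants, and $dR$ is the Haar probability measure.

### 2.1 Cartesian and spherical tensors

Let $\mathcal S_l$ be the real space of spherical tensors of type $l$, of dimension $2l+1$. The input space $V$ and output space $U$ are finite direct sums of spaces $(\mathbb R^3)^{\otimes r}$ and $\mathcal S_l$, with any invariant inner products. We write $L$ for the largest rank or type of an input. Then $V$ contains a copy of $\mathcal S_L$ and no component of higher type. Its closed unit ball is $B$, and the *orbit distance* is

$$d(x,y)=\min_R\|Rx-y\|.$$

Let $R_\theta$ be the rotation by $\theta$ about the vertical axis, and $R_*$ the rotation by $\pi$ about a fixed horizontal axis. The rotations preserving the vertical line form the group $\Gamma=\{R_\theta,\ R_\theta R_*\}$. Under $\Gamma$ there is an orthogonal decomposition

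$$\mathcal S_l=W_0\oplus W_1\oplus\dots\oplus W_l .$$

The line $W_0$ is fixed by every $R_\theta$. For $m\ge1$ we identify $W_m$ isometrically with $\mathbb C$, so that $R_\theta$ is multiplication by $e^{im\theta}$ and $R_*$ is conjugation. The vector corresponding to $1$ is $\mathbf e_m$.

We will use the following **selection rule**. Suppose that a complex-valued polynomial $f$ satisfies $f(R_\theta x)=e^{i\omega\theta}f(x)$. Restrict it to the points $u_0+\sum_j z_j\mathbf e_{n_j}$, where $u_0\in W_0$ is fixed and the $n_j\geq1$ are distinct. Then a monomial $z^\alpha\bar z^\beta$ can occur only if

$$\sum_j(\alpha_j-\beta_j)n_j=\omega . \tag{2}$$

### 2.2 Tensor network generators

In [1], a spherical input is first embedded in a Cartesian tensor space by an equivariant isometry. A *generator* is the full contraction of a connected network made of inputs, with repetition allowed, and at most one $\epsilon_{ijk}$. These polynomials generate $\mathbb R[V]^{SO(3)}$ [1, Propositions 3.3 and 3.5]. An *open network* is obtained from a generator on $V\oplus U$ with exactly one output node by deleting that node. It is an equivariant map $V\to U$.

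The *size* of a network is its number of input nodes, which is also its degree as a polynomial. Let $\Phi_D$ be the finite list of generators of size at most $D$.

**Definition 2.1.** A *model of size $D$* is a finite sum

$$\tilde h(x)=\sum_j q_j(\Phi_D(x))\,t_j(x), \tag{3}$$

where the $t_j$ are open networks of size at most $D$ and the $q_j$ are polynomials of any degree.

This is the form in [1, Proposition 4.2], truncated at size $D$. For a scalar output it reduces to $q(\Phi_D(x))$.

**Lemma 2.2.** Every invariant polynomial of degree at most $D$ is a polynomial in $\Phi_D$. Every equivariant polynomial map of degree at most $D$ is a model of size $D$.

This is a graded restatement of results of [1]; see Appendix A. We write $x\sim_Dy$ if all invariant polynomials of degree at most $D$ agree at $x$ and $y$. By the lemma, this means $\Phi_D(x)=\Phi_D(y)$.

### 2.3 Truncation error

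**Definition 2.3.** The *truncation error* is

$$E_D(V,U)=\sup_h\ \inf_{\tilde h}\ \sup_{x\in B}\|h(x)-\tilde h(x)\|,$$

where $h$ ranges over the 1-Lipschitz equivariant maps $V\to U$ and $\tilde h$ over the models of size $D$.

Since the $q_j$ are unrestricted, $E_D$ measures only the information lost by discarding large networks. The function $d(\cdot,x)$ is invariant and 1-Lipschitz, so

$$E_D(V,\mathbb R)\ge\tfrac12\,d(x,y)\qquad\text{whenever }x,y\in B\text{ and }x\sim_Dy. \tag{4}$$

## 3 Truncating the invariant generators

### 3.1 Inputs that small networks cannot distinguish

We look for frequencies with two properties. They should satisfy no short integer relation, so that small networks cannot see their phases. Their rotation orbit should also stay away from itself, so that a change of phases produces a distant orbit.

**Lemma 3.1.** Let $2\le D\le L/4$. There are integers $k\ge1$ and $p\le L$, distinct integers $m_1,\dots,m_k\in[2,p-1]$, and a number $r$ with $10^{-4}\rho(D,L)\le r\le1$, such that:

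1. $\sum_j\gamma_jm_j\not\equiv0,\pm1\pmod p$ for every nonzero $\gamma\in\mathbb Z^k$ with $\|\gamma\|_1\le D$;
2. $\frac1k\sum_j|e^{2\pi iam_j/p}-1|^2\ge r^2$ for every integer $a\not\equiv0\pmod p$.

Appendix B contains the proof. This lemma controls rotations about one axis. To control all rotations, we add a unit vector $u\in W_0\subset\mathcal S_L$, which holds the axis in place with constants independent of $L$.

**Lemma 3.2.** Let $w,w'\in W_2\oplus\dots\oplus W_L\subset\mathcal S_L$ have norm at most $1/10$. Let $R\in SO(3)$ and $\eta=\|R(u+w)-(u+w')\|$. Then some $S\in\Gamma$ satisfies

$$\|Sw-w'\|\le5\eta,\qquad \|R-S\|_{\rm op}\le20\eta\ \text{ on every }\mathcal S_l\text{ with }l\le L .$$

See Appendix C. With the frequencies of Lemma 3.1, our examples are

$$v=\frac1{\sqrt k}\sum_{j=1}^k\mathbf e_{m_j},\qquad x_\zeta=\frac12\Big(u+\frac{\mathbf e_p+\zeta v}{15}\Big),\qquad \zeta\in\mathbb C,\ |\zeta|=1. \tag{5}$$

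They lie in the unit ball of $\mathcal S_L\subset V$.

**Proposition 3.3.** Let $2\le D\le L/4$ and $|\zeta-1|=r/2$. Then $x_1\sim_Dx_\zeta$ and $d(x_1,x_\zeta)\ge r/800$. Consequently $E_D(V,\mathbb R)\ge c\,\rho(D,L)$.

The proof is in Appendix D. Below logarithmic size, we can also find the exact limit of the error.

**Proposition 3.4.** If $L\to\infty$ and $2\le D=o(\log L)$, then $E_D(\mathcal S_L,\mathbb R)\to1/\sqrt2$. The single generator $\|x\|^2$ already gives error at most $1/\sqrt2$.

Appendix E proves this by finding two almost orthogonal orbits with the same $\Phi_D$.

### 3.2 A matching upper bound

We now show that no example improves on Proposition 3.3 by more than a constant factor. The argument applies to any compact group $G$ acting orthogonally on a Euclidean space $V$, with $d$ and $\sim_D$ defined in the same way.

Fix $x\in B$. Let $\mathcal F_n\subset L^2(G)$ be the space of functions $R\mapsto f(Rx)$, where $f$ is a real polynomial of degree at most $n$. Its dimension $H(n)$ is the Hilbert function of the orbit. A bound on one value of $H$ controls all later growth ratios.

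**Lemma 3.5.** Let $N,k\ge1$ be integers with $H(N)\le\binom{N+k}k$. Then

$$H(n+1)\le\Big(1+\frac k{n+1}\Big)H(n)\qquad\text{for all }n\ge N .$$

This follows from Macaulay's theorem; see Appendix F. Slow growth yields a polynomial density on the orbit that is concentrated near $x$.

**Lemma 3.6.** Under the same hypothesis, there is a nonnegative polynomial $K_x$ on $V$, of degree at most $4N$, with

$$\int_GK_x(Rx)\,dR=1,\qquad \int_GK_x(Rx)\,\|Rx-x\|^2\,dR\le\Big(\frac{3k}N\Big)^2 .$$

Appendix G gives the construction. Both integrals are values of invariant polynomials of low degree. They are therefore unchanged when the orbit of $x$ is replaced by an indistinguishable one.

**Proposition 3.7.** Let $2\le D\le L$. Suppose that $G=SO(3)$ and all types in $V$ are at most $L$, or that $G$ is finite of order at most $L$. For each $x\in B$ there is a nonnegative polynomial $K_x$ of degree at most $D$ such that every $y\sim_Dx$ satisfies

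$$\int_GK_x(Ry)\,dR=1,\qquad\int_GK_x(Ry)\,\|Ry-x\|\,dR\le C\rho(D,L). \tag{6}$$

In particular, $d(x,y)\le C\rho(D,L)$.

The proof is in Appendix H.

## 4 Generalization to equivariant functions

A model (3) truncates both the closed and the open networks. One might hope that small open networks suffice once their coefficients are expressive enough. The tensor $x_1$ of (5) rules this out.

**Proposition 4.1.** Let $2\le D\le L/4$ and $1\le l\le L$. There is a 1-Lipschitz equivariant map $h:V\to\mathcal S_l$ such that $h(x_1)$ has distance at least $c\,\rho(D,L)$ from the subspace

$$\{T(x_1):\ T:V\to\mathcal S_l\text{ is an equivariant polynomial map of degree at most }D\}.$$

See Appendix I. For the converse, averaging against $K_x$ gives an equivariant polynomial that is accurate on the whole class of $x$. The coefficients $q_j$ then select among finitely many of these polynomials.

**Proposition 4.2.** For $2\le D\le L$ and every output space $U$, we have $E_D(V,U)\le C\rho(D,L)$.

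Appendix J contains the proof. Orthogonal projection onto a component $\mathcal S_l\subset U$ is equivariant and does not increase errors. Propositions 3.3, 4.1 and 4.2 therefore give our main result.

**Theorem 4.3.** There are absolute constants $c,C>0$ with the following property. Let $V$ be any input space with largest rank or type $L$, and let $U$ contain a component of type at most $L$. Then

$$c\,\rho(D,L)\le E_D(V,U)\le C\rho(D,L)\qquad\text{for }2\le D\le L/4 .$$

Inverting this estimate (Appendix K) gives the network size needed for a prescribed accuracy.

**Corollary 4.4.** There are absolute constants $c',C'>0$ such that, for $V,U$ as above and $C'/L\le\varepsilon\le c'$,

$$\min\{D:\ E_D(V,U)\le\varepsilon\}=\Theta\Big(\frac{\log L}{\varepsilon\log(1/\varepsilon)}\Big),$$

with absolute implied constants.

For example, accuracy $L^{-a}$ with fixed $0<a<1$ needs $\Theta(L^a)$ nodes, with no logarithmic factor.

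## 5 Tensor product networks and finite groups

### 5.1 Tensor product networks

Consider a network with $s$ layers acting on $x\in V$. Each layer forms linear combinations of Clebsch–Gordan products of at most $\nu$ earlier features. The coefficients may be arbitrary functions of scalar features already computed. Width and hidden types are unrestricted.

By induction, a feature in layer $i$ is a combination of equivariant polynomials of degree at most $\nu^i$, with coefficients that are functions of $\Phi_{\nu^i}$. Propositions 3.3 and 4.1 use no regularity of the coefficients, so they apply.

**Corollary 5.1.** Let $2\le\nu^s\le L/4$ and $0\le l\le L$. There is a 1-Lipschitz equivariant map $V\to\mathcal S_l$ on which every such network has uniform error at least $c\,\rho(\nu^s,L)$ over $B$.

### 5.2 Finite groups

By Noether's bound, invariants of degree at most $|G|$ separate the orbits of a finite group $G$. Orbits a fixed distance apart need only logarithmic degree.

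**Corollary 5.2.** Let $2\le D\le L/4$. The supremum of $d(x,y)$, over all groups of order at most $L$, all their orthogonal representations, and all $x\sim_Dy$ in the unit ball, is $\Theta(\rho(D,L))$. Cyclic groups attain this order.

The proof is in Appendix K.

## 6 Related work

**Universality and exact separation.** Universality of models built from generating invariants and equivariants goes back to Yarotsky [19], and [1] realizes it with tensor networks. Derksen [2] bounds the degrees of generators. Hordan, Derksen, Petrache and Dym [3] determine the order of the separating degree for point clouds under rotations and permutations. Pozdnyakov et al. [11] exhibit atomic environments with equal low-order correlations, and Bandeira et al. [12] study orbit recovery from invariants. The closest ancestor of our examples is the construction of Bandeira, Niles-Weed and Rigollet [4], which hides a phase from low moments by using two adjacent frequencies. We use a growing number of frequencies, chosen to maximize the orbit distance.

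**Quantitative approximation.** Barvinok [5, Corollary 1.4] compares the maximum of a matrix coefficient with its moments through the dimension of the span of an orbit in a tensor power. Applied to $R\mapsto1+\langle Rx,x\rangle$, his inequality gives $d(x,y)^2\le2\log H(N)/N$ whenever $x\sim_{2N}y$. This is the closest earlier upper bound we know, and the use of $H$ in place of $\dim V$ is his. Moment matching bounds in one dimension appear in [14], and approximation rates for several equivariant architectures in [15]. Shaska and Beshaj [13] study the orbit distance between shapes with equal or nearby invariant descriptors. We know of no earlier matching bounds in $D$ and $L$.

**Techniques.** Lemma 3.1 uses Minkowski–Hlawka averaging over congruence lattices [17]. For the lattice view of invariants of cyclic groups, see [18]. Lemma 3.2 is a quantitative instance of the slice theorem. The numerical form of Macaulay's theorem in Lemma 3.5 is close to that of Björner, Frankl and Stanley [8]. Lemma 3.6 uses a de la Vallée Poussin mean of Christoffel–Darboux kernels, with a commutator estimate familiar from orthogonal polynomials [16].

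## 7 Conclusion and Discussion

We have found the order of the error caused by truncating tensor network generators at size $D\le L/4$. It depends on the inputs only through their largest rank or type. The lower bounds apply to all polynomial features of degree at most $D$, so no other choice of generators of that degree improves the rate.

The bounds concern the worst case, and their constants are far from optimized. They describe scaling and do not give useful numerical values at small $L$. The upper bound controls the size of each network, but not the number of networks or the complexity of the coefficients $q_j$. It remains open whether the same rate can be reached with well-conditioned coefficients.

## Appendix A. Proof of Lemma 2.2

Embed $V$ as an orthogonal summand of a sum of Cartesian tensor spaces. An invariant on $V$ extends to that sum by composition with the projection. By [1, Proposition 3.3], it is a polynomial in the generators. Generators are homogeneous, so its homogeneous part of degree $n$ is a combination of products of generators of total size $n$. This proves the first claim.

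For an equivariant map $T$ of degree at most $D$, expand the invariant $\langle T(x),y\rangle$ on $V\oplus U$ in the same way. Keep the products that are linear in $y$ and of degree at most $D$ in $x$. Each has exactly one factor containing an output node. Deleting that node gives (3). ∎

## Appendix B. Proof of Lemma 3.1

Put

$$\mu=D\rho(D,L)=\min\Big\{D,\ \frac{\log L}{\log(2+t)}\Big\}.$$

**Case $\mu<48$.** Take $k=1$, $m_1=2$, $p=2D+3$ and $r=1/D$. Then $p\le4D\le L$ and $r\ge\rho/48$. A nonzero even integer in $[-2D,2D]$ is not congruent to $0$ or $\pm1$ modulo $p$, which gives property 1. Since $p$ is odd, $|e^{4\pi ia/p}-1|\ge4/p\ge r$ for $a\not\equiv0$. This is property 2.

**Case $\mu\ge48$.** Set

$$k=\lfloor\mu/24\rfloor,\qquad Q=11D/k,\qquad r=\frac1{14Q}.$$

Then $2\le k\le D$ and $k\ge\mu/48$, so $r\ge\rho/7392$.

We first check that $12Q^k\le L$. We have $\mu\le\log_2L$, and hence $L\ge2^{48}$. Also $\mu\log(D/\mu)\le2\log L$. This is trivial if $\mu=D$, and otherwise follows from $D/\mu=t\log(2+t)\le(2+t)^2$. The function $s\mapsto s\log(11D/s)$ increases on $(0,D]$, so

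$$k\log Q\le\frac\mu{24}\log\frac{264D}\mu\le\frac{\log_2264+2}{24}\log L\le\frac12\log L .$$

Thus $12Q^k\le12\sqrt L\le L$. By Bertrand's postulate there is a prime $p$ with $6Q^k<p\le12Q^k\le L$.

For real $s\geq0$, counting absolute values and signs gives

$$\#\{\gamma\in\mathbb Z^k:\|\gamma\|_1\le s\}\le2^k\binom{\lfloor s\rfloor+k}k\le\big(2e(1+s/k)\big)^k. \tag{7}$$

For $s=D$ this is at most $Q^k$, since $4e<11$. In particular $p>D$.

Choose $m_1,\dots,m_k$ independently and uniformly from $\{0,\dots,p-1\}$. A nonzero $\gamma$ with $\|\gamma\|_1\le D$ is nonzero modulo $p$, so $\sum\gamma_jm_j$ is uniform modulo $p$. Property 1 therefore fails with probability at most $3Q^k/p<1/2$.

Fix $a\not\equiv0$, and let $b_j\in(-p/2,p/2)$ represent $am_j$ modulo $p$. The vector $b$ is uniform among $p^k$ possibilities. Since $|e^{2\pi ib_j/p}-1|\ge4|b_j|/p$, failure of property 2 at $a$ implies $\|b\|_1\le krp/4$ by Cauchy–Schwarz. By (7) and a union bound over $a$, property 2 fails with probability at most

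$$p\Big(\frac{2e}p+\frac{er}2\Big)^k\le12Q^k\Big(\frac1{10Q}+\frac1{10Q}\Big)^k\le\frac{12}{25}.$$

Here we used $p>6Q^2\ge66Q$.

Some choice therefore has both properties. Since $D\ge2$, property 1 forces the $m_j$ to be distinct and different from $0$ and $1$. ∎

## Appendix C. Proof of Lemma 3.2

If $\eta\ge1/10$, take $S=I$. Assume $\eta<1/10$. Then $\|Ru-u\|\le3/10$, so $\langle Ru,u\rangle\ge0.955$.

Write $R=e^{\beta J}S$, where $S\in\Gamma$, $0\le\beta\le\pi/2$, and $J$ generates unit-speed rotation about a horizontal axis. On $\mathcal S_l$ the operator $J$ is skew and has norm $l$. Put $b=L\beta$. Then $\|R-S\|_{\rm op}\le b$ on $\mathcal S_l$ for every $l\le L$.

We have $Su=\pm u$ and $\langle e^{\beta J}u,u\rangle=\mathrm{Leg}_L(\cos\beta)$, where $\mathrm{Leg}_L$ is the Legendre polynomial. For $\beta>0$, Bernstein's inequality [9, Theorem 7.3.3] gives

$$\mathrm{Leg}_L(\cos\beta)^2\le\frac2{\pi L\sin\beta}\le\frac1b .$$

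Hence $b\le0.955^{-2}<1.1$. It follows that $\langle e^{\beta J}u,u\rangle\ge1-b^2/2>0$, so $Su=u$.

The vector $Ju$ lies in $W_1$ and has norm $\sqrt{L(L+1)/2}\ge L/\sqrt2$. Let $n=Ju/\|Ju\|$. It is orthogonal to $u$, $Sw$ and $w'$, and also to $J^2u$ because $J$ is skew. Taylor's formula and $\|J^3u\|\le L^2\|Ju\|$ give

$$\langle e^{\beta J}u,n\rangle\ge\beta\|Ju\|\,(1-b^2/6).$$

Taking the component of $R(u+w)-(u+w')$ along $n$, we obtain

$$\eta\ge\langle e^{\beta J}u,n\rangle+\langle(e^{\beta J}-I)Sw,n\rangle\ge\frac b{\sqrt2}\Big(1-\frac{1.21}6\Big)-\frac b{10}\ge\frac b3 .$$

Thus $\|R-S\|_{\rm op}\le3\eta$. Finally,

$$\|Sw-w'\|=\|S(u+w)-(u+w')\|\le\eta+1.1\,b\le5\eta .\qquad∎$$

## Appendix D. Proof of Proposition 3.3

Restrict an invariant polynomial of degree at most $D$ to the points $u/2+z_0\mathbf e_p+\sum_jz_j\mathbf e_{m_j}$. For a monomial that occurs, (2) shows that $\gamma=\alpha-\beta$ satisfies

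$$\gamma_0p+\sum_{j\ge1}\gamma_jm_j=0 .$$

Property 1 of Lemma 3.1 forces $\gamma_1=\dots=\gamma_k=0$, and then $\gamma_0=0$. The restriction depends only on the $|z_j|$. Hence $x_1\sim_Dx_\zeta$.

We next prove an estimate valid for every unit $\zeta$. Let $R\in SO(3)$ and $\sigma=\|Rx_1-x_\zeta\|$. Since $\sqrt2/15<1/10$, Lemma 3.2 applies with $\eta=2\sigma$. It gives $S=R_\theta$ or $S=R_\theta R_*$. As $R_*$ fixes $\mathbf e_p$ and $v$, in both cases

$$\|R_\theta(\mathbf e_p+v)-(\mathbf e_p+\zeta v)\|\le150\sigma,\qquad\|R-S\|_{\rm op}\le40\sigma. \tag{8}$$

Write $\theta=2\pi a/p+s$ with $a\in\mathbb Z$ and $|s|\le\pi/p$. The $W_p$ component of (8) gives $2p|s|/\pi\le|e^{ips}-1|\le150\sigma$. Also $\|R_sv-v\|\le p|s|$, because every $m_j<p$. Therefore

$$p|s|\le240\sigma,\qquad\|R_{2\pi a/p}v-\zeta v\|\le400\sigma. \tag{9}$$

Now let $|\zeta-1|=r/2$. If $a\equiv0\pmod p$, the last norm equals $r/2$. Otherwise property 2 gives $\|R_{2\pi a/p}v-v\|\ge r$, so that norm is at least $r/2$. Thus $\sigma\ge r/800$ for every $R$, and (4) completes the proof. ∎

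## Appendix E. Proof of Proposition 3.4

The space $\mathcal S_L$ has no nonzero invariant vector. Hence $\int\|Rx-y\|^2dR\le2$ for $x,y\in B$, and so $d(x,y)\le\sqrt2$. A 1-Lipschitz invariant function thus has oscillation at most $\sqrt2$ on each sphere in $B$ centered at the origin. The mean of its maximum and minimum on that sphere is a continuous function of $\|x\|^2$. Approximating this function by polynomials gives $E_D\le1/\sqrt2$.

For the lower bound, fix $0<\tau<1/2$ and put $k=\lceil8\tau^{-2}\log L\rceil$. The number of $\gamma\in\mathbb Z^k$ with $\|\gamma\|_1\le D$ is at most

$$2^D\binom{D+k}D\le\big(2e(1+k/D)\big)^D=L^{o(1)} .$$

Choose $m_1,\dots,m_k$ independently and uniformly from $\{1,\dots,L\}$. Each nonzero $\gamma$ satisfies $\sum\gamma_jm_j=0$ with probability at most $1/L$. For large $L$ we can therefore fix frequencies with no nonzero relation of length $\|\gamma\|_1\le D$. They are distinct because $D\ge2$. By (2), the unit vectors

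$$y_\xi=k^{-1/2}\sum_j\xi_j\mathbf e_{m_j},\qquad\xi\in\{\pm1\}^k,$$

are all equivalent under $\sim_D$.

Let $x$ be one of them. The point $Rx$ is $L$-Lipschitz in each of the three Euler angles, so the orbit contains a $\tau$-net of $O((L/\tau)^3)$ points. For a net point $z$ and uniform random $\xi$, Hoeffding's inequality gives

$$\Pr(\langle z,y_\xi\rangle>\tau)\le e^{-k\tau^2/2}\le L^{-4}.$$

For large $L$, some $\xi$ therefore satisfies $\langle Rx,y_\xi\rangle\le2\tau$ for all $R$. Then $d(x,y_\xi)^2\ge2-4\tau$. Apply (4) and let $\tau\to0$. ∎

## Appendix F. Proof of Lemma 3.5

For $n\ge1$, every positive integer has a unique expansion $a=\sum_{i=i_0}^n\binom{a_i}i$ with $a_n>\dots>a_{i_0}\ge i_0\ge1$. Put $a^{\langle n\rangle}=\sum_i\binom{a_i+1}{i+1}$ and $0^{\langle n\rangle}=0$.

Macaulay's theorem [7, Theorem 4.2.10] states that the Hilbert function of a homogeneous quotient of a polynomial ring satisfies $H(n+1)\le H(n)^{\langle n\rangle}$ for $n\ge1$. It applies to the graded algebra $\bigoplus_n\mathcal F_n$, which has $\mathcal F_0=\mathbb R$ and is generated by $\mathcal F_1$.

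We claim that, for integers $k\ge0$,

$$0\le a\le\binom{n+k}n\quad\Longrightarrow\quad a^{\langle n\rangle}\le\Big(1+\frac k{n+1}\Big)a. \tag{10}$$

Use induction on $n$. For $n=1$, the claim follows from $a^{\langle1\rangle}=a(a+1)/2$. For $n\ge2$, equality holds at both endpoints of the range of $a$. Any other $a$ can be written as $M+b$, where

$$M=\binom{n+j}n,\qquad0\le j<k,\qquad0\le b<\binom{n+j}{n-1}=\frac{nM}{j+1}.$$

The induction hypothesis, with parameters $n-1$ and $j+1$, gives

$$\begin{aligned}a^{\langle n\rangle}&=\binom{n+j+1}{n+1}+b^{\langle n-1\rangle}\le\Big(1+\frac j{n+1}\Big)M+\Big(1+\frac{j+1}n\Big)b\\&=\Big(1+\frac{j+1}{n+1}\Big)a+\frac{(j+1)b-nM}{n(n+1)} .\end{aligned}$$

The last term is negative and $j+1\le k$, which proves (10).

If $H(n)\le\binom{n+k}k$, then (10) gives the required ratio at $n$. It also gives $H(n+1)\le\binom{n+1+k}k$. Induction from $n=N$ finishes the proof. ∎

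## Appendix G. Proof of Lemma 3.6

Let $m=\lfloor N/k\rfloor$. Lemma 3.5 gives

$$H(N+m)\le(1+k/N)^mH(N)\le e\,H(N). \tag{11}$$

Let $\Pi_n$ be the orthogonal projection of $L^2(G)$ onto $\mathcal F_n$, and put $\Delta_n=\Pi_n-\Pi_{n-1}$. Define

$$A=\frac1{m+1}\sum_{n=N}^{N+m}\Pi_n .$$

Since $A$ is the identity on $\mathcal F_N$, its Hilbert–Schmidt norm satisfies $\|A\|_{\rm HS}^2\ge H(N)$.

Choose orthonormal coordinates on $V$, and let $X_a$ be multiplication by the function $R\mapsto(Rx)_a$. These operators are self-adjoint and map $\mathcal F_n$ into $\mathcal F_{n+1}$. Hence $(I-\Pi_n)X_a\Pi_n=\Delta_{n+1}X_a\Delta_n$, and

$$[\Pi_n,X_a]=\Delta_nX_a\Delta_{n+1}-\Delta_{n+1}X_a\Delta_n .$$

For fixed $a$, all these blocks are mutually orthogonal in the Hilbert–Schmidt inner product as $n$ varies. Moreover $\sum_aX_a^2=\|x\|^2I$, so

$$\sum_a\|\Delta_{n+1}X_a\Delta_n\|_{\rm HS}^2\le\sum_a\|X_a\Delta_n\|_{\rm HS}^2\le H(n)-H(n-1).$$

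Summing over $n$, and using (11) and $m+1>N/k$, we get

$$\sum_a\|[A,X_a]\|_{\rm HS}^2\le\frac{2H(N+m)}{(m+1)^2}\le2e\Big(\frac kN\Big)^2\|A\|_{\rm HS}^2. \tag{12}$$

The operator $A$ has a continuous kernel $A(R,S)$. Each $\mathcal F_n$ is invariant under left translation, so $A(R,S)=A(S^{-1}R,I)$. The function $A(\cdot,I)$ belongs to $\mathcal F_{N+m}$. Thus $A(R,I)=f(Rx)$ for a polynomial $f$ of degree at most $2N$.

The kernel of $[A,X_a]$ is $A(R,S)\big((Sx)_a-(Rx)_a\big)$. Invariance of Haar measure gives

$$\|A\|_{\rm HS}^2=\int f(Rx)^2\,dR,\qquad\sum_a\|[A,X_a]\|_{\rm HS}^2=\int f(Rx)^2\,\|Rx-x\|^2\,dR .$$

Set $K_x=f^2/\|A\|_{\rm HS}^2$. The lemma follows from (12) and $2e<9$. ∎

## Appendix H. Proof of Proposition 3.7

Since $D\ge2$, the relation $y\sim_Dx$ implies $\|y\|=\|x\|\le1$. If $t=D/\log L<10^5$, then $\rho$ is bounded below by an absolute constant, and $K_x=1$ works.

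Suppose $t\ge10^5$. Then $L\ge D\ge10^5\log2$, and $e\le2+t\le L$. Put

$$\kappa=\frac{\log L}{\log(2+t)},\qquad k=\lceil12\kappa\rceil,\qquad N=\Big\lfloor\frac{D-2}4\Big\rfloor .$$

We have $1\le\kappa\le\log L$, $k\le13\kappa$ and $N\ge D/8$. Hence $N/k\ge t/104\ge\sqrt{2+t}$, and

$$\binom{N+k}k\ge(N/k)^k\ge(2+t)^{6\kappa}=L^6 .$$

For $G=SO(3)$, the space $\mathcal F_N$ lies in the span of the matrix coefficients of types at most $NL$. Since $N\le L/4$,

$$H(N)\le\sum_{j=0}^{NL}(2j+1)^2\le(2NL+1)^3\le L^6 .$$

For finite $G$ we have $H(N)\le|G|\le L$. In both cases Lemma 3.6 supplies $K_x$.

With $x$ fixed, the functions

$$y\mapsto\int K_x(Ry)\,dR,\qquad y\mapsto\int K_x(Ry)\,\|Ry-x\|^2\,dR$$

are invariant polynomials of degree at most $4N+2\le D$. They take the same values at $x$ and at every $y\sim_Dx$. Cauchy–Schwarz now bounds the second integral in (6) by

$$3k/N\le312\,\kappa/D=312\,\rho(D,L).$$

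Since $K_x(Ry)\,dR$ is a probability measure, that integral is at least $d(x,y)$. ∎

## Appendix I. Proof of Proposition 4.1

Let $T:V\to\mathcal S_l$ be an equivariant polynomial map of degree at most $D$. Its $W_1$ component obeys the selection rule with $\omega=1$. In the coordinates of Appendix D, a monomial of this component would give

$$\gamma_0p+\sum_{j\ge1}\gamma_jm_j=1 .$$

Property 1 of Lemma 3.1 forces $\gamma_1=\dots=\gamma_k=0$, and $\gamma_0p=1$ is impossible. Hence $T(x_1)\perp W_1$.

Let $\mathbf e'$ be the vector $\mathbf e_1$ of the output space $\mathcal S_l$. We claim that

$$\|R\mathbf e'-\mathbf e'\|\le\frac{800}r\,\|Rx_1-x_1\|\qquad\text{for all }R\in SO(3). \tag{13}$$

Use (8) and (9) with $\zeta=1$. If $a\not\equiv0\pmod p$, property 2 gives $r\le400\sigma$. The right side of (13) is then at least $2$, so (13) holds. If $a\equiv0$, then $S\mathbf e'=R_s\mathbf e'$, because $R_*$ fixes $\mathbf e'$. Thus

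$$\|R\mathbf e'-\mathbf e'\|\le40\sigma+|s|\le280\sigma,$$

and (13) holds because $r\le1$.

By (13), the formula $h_0(Rx_1)=(r/800)R\mathbf e'$ defines a 1-Lipschitz equivariant map on the orbit of $x_1$. Kirszbraun's theorem [10] states that a 1-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a 1-Lipschitz extension to the whole space. Extend $h_0$ to $V$ in this way, and put

$$h(x)=\int R^{-1}h_0(Rx)\,dR .$$

This map is equivariant and 1-Lipschitz, and $h(x_1)=(r/800)\mathbf e'\in W_1$. Its distance from every $T(x_1)$ is at least $r/800$. ∎

## Appendix J. Proof of Proposition 4.2

Let $h:V\to U$ be equivariant and 1-Lipschitz, and let $\varepsilon=C\rho(D,L)$ be the bound in (6). For $x\in B$, define

$$T_x(y)=\int K_x(Ry)\,R^{-1}h(x)\,dR .$$

This is an equivariant polynomial map in $y$ of degree at most $D$. By Lemma 2.2 it is a model of size $D$. If $y\sim_Dx$, then (6) and $h(y)=R^{-1}h(Ry)$ give

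$$\|T_x(y)-h(y)\|\le\int K_x(Ry)\,\|h(x)-h(Ry)\|\,dR\le\varepsilon .$$

Fix $\eta>0$. The set $\{y\in B:\|T_x(y)-h(y)\|\ge\varepsilon+\eta\}$ is compact, and its image under $\Phi_D$ omits $\Phi_D(x)$. The complement $O_x$ of that image is therefore an open neighborhood of $\Phi_D(x)$.

Cover the compact set $\Phi_D(B)$ by finitely many sets $O_{x^{(i)}}$, and take a subordinate continuous partition of unity $(\varphi_i)$. Then

$$\Big\|\sum_i\varphi_i(\Phi_D(y))\,T_{x^{(i)}}(y)-h(y)\Big\|\le\varepsilon+\eta\qquad\text{for all }y\in B .$$

The finitely many maps $T_{x^{(i)}}$ are bounded on $B$. By the Stone–Weierstrass theorem, the $\varphi_i$ can be replaced by polynomials at a further cost of $\eta$. The result is a model of size $D$. Since $\eta$ was arbitrary, $E_D(V,U)\le\varepsilon$. ∎

## Appendix K. Proofs of Corollaries 4.4 and 5.2

*Proof of Corollary 4.4.* Let $c,C$ be as in Theorem 4.3. Take $C'=10C$ and $c'\le c/2$ small, so that the range of $\varepsilon$ is empty unless $L$ is large. Let $D^*$ be the least size with error at most $\varepsilon$, and note that $E_D$ is nonincreasing in $D$.

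Put $\psi(t)=t\log(2+t)$. For large $L$ we have $\rho(2,L)=1$ and $\psi(\lfloor L/4\rfloor/\log L)\ge L/10$. Theorem 4.3 therefore gives $3\le D^*\le L/4$. Applying it at $D^*$ and $D^*-1$ yields

$$\psi\Big(\frac{D^*}{\log L}\Big)\ge\frac c\varepsilon,\qquad\psi\Big(\frac{D^*-1}{\log L}\Big)<\frac C\varepsilon .$$

The claim follows because $\psi^{-1}(s)=\Theta(s/\log s)$ for $s\ge2$. ∎

*Proof of Corollary 5.2.* The upper bound is Proposition 3.7. For the lower bound, let the cyclic group of order $p$ act on $\mathbb C^k$ with the frequencies of Lemma 3.1. By property 1, its invariants of degree at most $D$ depend only on the absolute values of the coordinates. Hence $v\sim_D\zeta v$ for every unit $\zeta$. For $|\zeta-1|=r/2$, property 2 and the triangle inequality give $d(v,\zeta v)\ge r/2$. ∎
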